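# Smooth and rough paths for univariate Newton homotopies

Claude

*Autonomous unpublished manuscript*

## Abstract

A Newton homotopy can be tracked along any path from $t=1$ to $t=0$ in the complex plane. We determine how much the choice of path can save for a univariate polynomial of degree at most $d$ with a prescribed start point. We assume that the speed in the $\gamma$-metric is at most $\kappa$ at the start point and at every root, where $\kappa$ exceeds a universal constant. With the gamma trick, the worst-case mean number of certified steps is $\Theta(\log\kappa+\sqrt{d\log\kappa})$. A single polynomial gives the lower bound for every circular arc and, if $\kappa\ge d$, for every path of curvature at most $\kappa^{1/4}$. For unrestricted paths, the worst-case optimum is $\Theta(\log\kappa+\log d)$. An explicit random path, depending only on $d$ and $\kappa$, needs $O(\log\kappa+\log^3 d)$ steps on average. The last two bounds fail in two variables.

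## Introduction

Hauenstein and Liddell [4] gave certified trackers for the Newton homotopy
$$H(x,t)=f(x)-t\cdot f(x_1), \tag{1}$$
and bounded the number of steps of one of them by a constant multiple of the length $\mathcal L$ of the solution path in the $\gamma$-metric. There are similar bounds for the condition length [8] and, for Krawczyk tracking, a weighted length [6]. Such results leave open how large the length must be. For the quadratics in [4, §5.1], it is logarithmic in the conditioning of the endpoints.

The segment $[0,1]$ may contain a singularity, so it is customary to move $t$ along a random circular arc. This is the *gamma trick* [10, Ch. 7], whose name is unrelated to Smale's $\gamma$. Along any path in the $t$-plane only the constant term changes, so the certificates of [4] still apply. We ask what the best such paths cost when $f$ is univariate.

The closest earlier work is by Kim, Martens, and Sutherland [5]. They bound the cost of lifting a segment by a logarithmic term plus a sum over the critical values that influence the lift. Averaging over start points on a circle surrounding the roots, they obtain a bound with no explicit dependence on the degree. Following them and Smale [9], we work with radii of convergence on the Riemann surface of $f^{-1}$, but our start point is prescribed. When all coefficients may vary, Beltrán and Shub [1] show that there are paths whose condition length is logarithmic in the condition numbers of the endpoints. Dedieu and Smale [3] give lower bounds for Newton continuation in terms of the degree and the distance to singular problems.

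Our results concern polynomials of degree at most $d$ for which the integrand of $\mathcal L$ is at most $\kappa$ at $x_1$ and at every root. For $\kappa$ above a universal constant, the worst-case numbers of steps are as follows.

| Path | Steps | Theorems |
|---|---|---|
| random circular arc (mean), or best circular arc | $\Theta(\log\kappa+\sqrt{d\log\kappa})$ | 4, 5 |
| best path of curvature $\le\kappa^{1/4}$, for $\kappa\ge d$ | $\Theta(\log\kappa+\sqrt{d\log\kappa})$ | 4, 5 |
| best path | $\Theta(\log\kappa+\log d)$ | 8 |
| `RandomPath` (mean) | $O(\log\kappa+\log^3d)$ | 9 |

At $\kappa=d$, for example, smooth paths can require on the order of $\sqrt{d\log d}$ steps even when chosen with full knowledge of $f$. A rough path chosen without looking at $f$ needs $O(\log^3 d)$ on average. The lower bounds hold for predictors of every order, provided that steps stay within a fixed fraction of the radius of convergence.

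Section 1 relates steps to inverse branches. Section 2 analyzes the gamma trick, and Section 3 constructs the polynomials that are hard for smooth paths. Section 4 treats shortest paths, and Section 5 presents `RandomPath`. Section 6 gives an example in two variables.

## 1 Smale's α-theory and inverse branches

Throughout, $c$, $C$, and implied constants are positive and universal. We assume $d\ge2$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large universal constant. We scale $f$ so that $f(x_1)=1$, which turns (1) into the equation $f(x)=t$. For $f'(y)\ne0$, recall that
$$\gamma(f,y)=\sup_{k\ge2}\left|\frac{f^{(k)}(y)}{k!\,f'(y)}\right|^{\frac1{k-1}},\qquad \alpha(f-t,y)=\frac{|f(y)-t|\,\gamma(f,y)}{|f'(y)|}.$$

**Definition 1** Let $\mathcal P(d,\kappa)$ be the set of pairs $(f,x_1)$ such that $2\le\deg f\le d$, $f(x_1)=1$, and
$$f'(x)\neq0,\qquad \gamma(f,x)/|f'(x)|\le\kappa$$
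whenever $x=x_1$ or $f(x)=0$. A *path* is a piecewise $C^1$ curve $\Gamma$ from $1$ to $0$ in the $t$-plane. Its *lift* is the solution curve of $f(x)=t$ starting at $x_1$, and
$$\mathcal L(\Gamma)=\int\gamma(f,x)\,|dx|$$
along the lift. If the lift meets a critical point, we set $\mathcal L(\Gamma)=\infty$.

Let $\psi_y$ be the branch of $f^{-1}$ with $\psi_y(f(y))=y$, and let $\rho(y)$ be its radius of convergence. Along a lift, $\rho$ is $1$-Lipschitz with respect to arclength in the $t$-plane. We use three classical facts. The first is
$$(3-2\sqrt2)\,\frac{|f'(y)|}{\gamma(f,y)}\le\rho(y)\le4\,\frac{|f'(y)|}{\gamma(f,y)}. \tag{2}$$
The left inequality follows from Rouché's theorem on the circle $|x-y|=(1-1/\sqrt2)/\gamma(f,y)$. The right one is Smale's application [9] of Löwner's theorem [7], by which the inverse of a normalized univalent function on the unit disc has $k$th coefficient at most $4^{k-1}$ in modulus.

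Second, if $\alpha(f-t,y)<3-2\sqrt2$, then Newton's method for $f-t$ from $y$ converges to the unique zero inside that circle [11]. This zero is $\psi_y(t)$.

Third, in any number of variables, Lemma 2 of [2, Ch. 8] gives
$$\gamma(f,y)\ge\frac{1-1/\sqrt2}{\|y-z\|}\qquad\text{whenever }Df(z)\text{ is singular}. \tag{3}$$

By (2), the quantity
$$\ell(\Gamma)=\int_\Gamma\frac{|dt|}{\rho(x)}$$
satisfies $(3-2\sqrt2)\,\ell\le\mathcal L\le4\ell$.

Fix $0<a<b<3-2\sqrt2$. An *$(a,b)$-tracker* starts at $(t^*,y)=(1,x_1)$ and has $\alpha=\alpha(f-t^*,y)\le a$ before each step. It advances $t^*$ along $\Gamma$ by the arclength
$$(b-\alpha)\,|f'(y)|/\gamma(f,y),$$
or to the end of $\Gamma$ if that comes first. It then applies Newton iterations to restore $\alpha\le a$.

All four procedures of [4] have this form. Let $\alpha_0\approx0.1577$ and $e_0\approx0.1614$ be the constants used there. Then $(a,b)$ is $(\alpha_0/6,\alpha_0/3)$ for `ModifiedNewtonTracker` and $(\alpha_0,e_0)$ for the two Euler trackers, whose predictions are Newton iterations. For `NewtonTracker` it is $(0.142,\alpha_0)$, because one Newton iteration replaces $\alpha$ by at most $(\alpha/(1-4\alpha+2\alpha^2))^2$; see the proof of [4, Thm. 5].

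**Lemma 2** *The number $P$ of steps of an $(a,b)$-tracker along $\Gamma$ satisfies $c'\mathcal L(\Gamma)\le P\le 1+C'\mathcal L(\Gamma)$, where $c',C'>0$ depend only on $a$ and $b$.*

**Proof.** Put $q=b/(3-2\sqrt2)<1$. During a step, $\alpha(f-t,y)\le b$, so $|t-f(y)|\le q\rho(y)$. Newton iterations do not change the limit of Newton's method, so by induction the lift during the step is $\psi_y(t)$. On it, $\rho$ lies between $(1-q)\rho(y)$ and $(1+q)\rho(y)$. The step has arclength at most $q\rho(y)$ and, unless it is the last, at least $(b-a)\rho(y)/4$. Its contribution to $\ell$ is therefore at most $q/(1-q)$ and, unless it is the last, at least $(b-a)/8$. □

**Remark 3** Any step of arclength at most $q\rho(x)$ from a point $x$ of the lift contributes at most $q/(1-q)$ to $\ell$. Thus, for fixed $q<1$, our lower bounds apply to every method taking such steps, whatever its predictor or certificate.

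## 2 Tracking along circular arcs

We use the coordinate $\omega=s+i\theta$ defined by
$$t(\omega)=\frac1{1+e^\omega}.$$
It identifies the cylinder $\mathbb C/2\pi i\mathbb Z$ with the Riemann sphere minus $\{0,1\}$, and its only pole is $\omega=i\pi$. For fixed $\theta\in(-\pi,\pi)$, the horizontal line $s\mapsto s+i\theta$ gives a circular arc $\Gamma_\theta$ from $1$ to $0$, with $\Gamma_0$ the segment. The gamma trick chooses $\theta$ uniformly. Note that
$$\tfrac12e^{-|s|}\le|t'(\omega)|\le2e^{-|s|}\qquad(|s|\ge2). \tag{4}$$

Let $(f,x_1)\in\mathcal P(d,\kappa)$ and put
$$R=\log(100\kappa).$$
By (2), $\rho\ge1/(6\kappa)$ at $x_1$ and at every root. For $s\le-R+1$, the point $t(\omega)$ is within $1/(12\kappa)$ of $1$. For $s\ge R-1$, it is within $1/(12\kappa)$ of $0$, and each of its preimages lies on $\psi_\xi$ for a unique root $\xi$. On all these branches $\rho\ge1/(12\kappa)$. By (4), if a path is a graph $\theta(s)$ with $|\theta'|\le1$, then each of its *tails* $s\le-R$ and $s\ge R$ contributes at most $1$ to $\ell$.

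**Theorem 4** *For every $(f,x_1)\in\mathcal P(d,\kappa)$,*
$$\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal L(\Gamma_\theta)\,d\theta\le C\left(\log\kappa+\sqrt{d\log\kappa}\right).$$

**Proof.** Let $V$ consist of $i\pi$ and the points of the cylinder that correspond to critical values of $f$, so $|V|\le d$. Put $\delta(\omega)=\min\{1,\operatorname{dist}(\omega,V)\}$. The map $t$ is univalent on the disc of radius $\delta(\omega)$ about $\omega$, and the image contains no critical value. Koebe's quarter theorem gives $\rho\ge\delta(\omega)|t'(\omega)|/4$ on every branch.

For any $h>0$, with distances taken on the cylinder,
$$\frac1{\delta(\omega)}\le1+\frac1h+\sum_{v\in V}\frac{\mathbf 1\{|\omega-v|<h\}}{|\omega-v|}.$$
Each summand has area integral at most $2\pi h$. Integrating over $|s|\le R$ and adding the tails shows that the mean of $\ell(\Gamma_\theta)$ is at most $2+8R(1+1/h)+4dh$. Take $h=\sqrt{R/d}$. □

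## 3 A lower bound for smooth paths

The preceding proof suggests placing the critical values on a grid. This alone does not suffice, because a nearby critical value may belong to another sheet and have no effect on $\rho$. We arrange the sheets so that every nearly horizontal lift runs beside a whole row of critical points.

**Theorem 5** *There exists $(f,x_1)\in\mathcal P(d,\kappa)$ such that*
$$\mathcal L(\Gamma)\ge c\left(\log\kappa+\sqrt{d\log\kappa}\right)$$
*for every circular arc $\Gamma=\Gamma_\theta$. If $\kappa\ge d$, the same bound holds for this pair along every $C^2$ path of curvature at most $\kappa^{1/4}$.*

**Proof.** Put $\lambda=\log\kappa$ and $s_0=-7\lambda/8$. All critical values will lie in the range $s_0\le s\le-3\lambda/4$. Then $\rho(x_1)\ge e^{s_0}/2$, and $\rho\ge1/2$ at the roots. By (2), the conditions on $x_1$ and the roots in Definition 1 hold once $8\kappa^{7/8}\le\kappa$.

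If $d<100\lambda$, take a quadratic with critical value $b=t(s_0)$. Then $\rho=|t-b|$, and every path satisfies
$$\ell\ge\log\frac{|b|}{|1-b|}=\frac{7\lambda}8. \tag{5}$$
This proves the theorem in that case. Now assume $d\ge100\lambda$ and define
$$q=\left\lfloor\sqrt{d/\lambda}\right\rfloor,\qquad h=\frac{2\pi}q,\qquad n=\left\lfloor\frac{\lambda}{8h}\right\rfloor,\qquad s_j=s_0+jh.$$
Then $s_n\le-3\lambda/4$, $q(n+1)\le d-1$, and $n-1\ge c\sqrt{d\lambda}$.

*The polynomial.* The region $s<-1$, together with $t=1$, is a round disc in the $t$-plane. For $\omega$ in this region, define the *cut from $\omega$* by following the horizontal line to $s=-1$ and then the outward normal of that disc to infinity. Cuts whose values of $\theta$ differ modulo $2\pi$ are disjoint.

Take copies $B$, $A_k$, and $A_{k,j}$ of the $t$-plane, where $k\in\mathbb Z/q\mathbb Z$ and $1\le j\le n$. Make the following crosswise gluings:

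- join $A_k$ to $B$ along the cut from $s_0+ikh$;
- join $A_{k,j}$ to $A_k$ along the cut from
$$b_{k,j}=s_j+i\left(k-\frac12+\frac j{8n}\right)h.$$

This is a branched cover of degree $D=q(n+1)+1\le d$ with $D-1$ simple finite branch points. The corresponding transpositions are the edges of a tree on the sheets, so their product in any order is a $D$-cycle. There is thus one point over infinity, and the Riemann–Hurwitz formula gives genus zero. In a suitable coordinate, the covering map is a polynomial $f$ of degree $D$. Let $x_1$ be the point of $B$ over $t=1$.

*Nearly horizontal paths are long.* Call a path *steady* if, until it first reaches $s=s_n$, it is a graph $\theta(s)$ whose oscillation on $[s_0,s_n]$ is at most $h/4$. Every $\Gamma_\theta$ is steady.

The lift of a steady path lies on $B$ for $s<s_0$. If $\theta(s_0)\in h\mathbb Z$, it meets a critical point and $\mathcal L=\infty$. Otherwise $kh<\theta(s_0)<(k+1)h$ for some $k$, and
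$$(k-\tfrac14)h<\theta(s)<(k+\tfrac54)h\qquad(s_0\le s\le s_n).$$
In this range the lift lies on $A_k$ when $\theta<kh$, on $B$ when $kh<\theta<(k+1)h$, and on $A_{k+1}$ when $\theta>(k+1)h$. These parts of the three sheets contain no other cuts.

From the point with $s=s_j$, where $1\le j\le n$, continue the inverse branch vertically down to $b_{k,j}$. The continuation reaches the sheet $A_k$. There it crosses no cut from a point $b_{k,j'}$, since those with $j'<j$ lie lower and those with $j'>j$ begin further to the right. It therefore ends at a critical point. The vertical segment has length less than $2h$, so (4) gives
$$\rho\le4h\,e^{s_j}\qquad\text{at }s=s_j.$$
The part of the path between $s_j$ and $s_{j+1}$ has length at least $he^{s_j}/2$ in the $t$-plane. Since $\rho$ is $1$-Lipschitz, it contributes at least $\log(9/8)$ to $\ell$. Hence
$$\ell\ge(n-1)\log(9/8)\ge c\sqrt{d\lambda}.$$
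As $d\ge\lambda$, this is the required bound.

*Paths of bounded curvature are steady.* Suppose that $\kappa\ge d$. Let $z(u)=1-t$ describe a path by arclength $u$, with $|z''|\le K=\kappa^{1/4}$. Then $z(u)=z'(0)u+O(Ku^2)$ and $z'(u)=z'(0)+O(Ku)$. Since $\omega=\log z-\log(1-z)$,
$$\frac{d\omega}{du}=\frac{z'}z+\frac{z'}{1-z}=\frac1u+O(K)\qquad(0<u\le4\kappa^{-3/4}).$$
On this interval $s$ increases and passes $-3\lambda/4$, while $\theta$ varies by $O(\kappa^{-1/2})$. We have $h\ge2\pi\sqrt{\lambda/d}\ge2\pi\sqrt\lambda\,\kappa^{-1/2}$, so the path is steady when $\kappa_0$ is large enough. □

## 4 Shortest paths

Let $S$ be the strip $|\theta|<\pi$. The map $t$ sends $S$ conformally onto
$$\Sigma=\mathbb C\setminus\big((-\infty,0]\cup[1,\infty)\big).$$
On $f^{-1}(\Sigma)$, define $F=t^{-1}\circ f$ and $s(x)=\operatorname{Re}F(x)$. For a noncritical point $x$, let $r(x)$ be the radius of the largest disc in $S$, centered at $F(x)$, that carries the branch of $F^{-1}$ through $x$. Then $r\le\pi$, and $r$ is $1$-Lipschitz along lifts. We call $\int|d\omega|/r$ the *cost* of a lifted curve. By Koebe's theorem, its contribution to $\ell$ is at most four times its cost.

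### 4.1 Separation of lifts

A *forward curve* is a curve $x(s)$ containing no critical point, with $F(x(s))=s+i\theta(s)$ for a continuous piecewise linear function $\theta$. The next lemma implies that two forward curves from a common point never meet again after passing on opposite sides of a critical point. Its proof uses the absence of poles of $f$.

**Lemma 6** *If two forward curves have the same initial point and the same final point, then the closed region between their graphs has a continuous lift which extends both curves and contains no critical point.*

**Proof.** The curves can meet only at equal values of $s$. The set where $\theta_1=\theta_2$ is a finite union of points and intervals, on each of which the curves agree everywhere or nowhere. It therefore suffices to treat an interval on which they meet only at the ends. There they bound a Jordan domain $U$.

The curve $f(\partial U)\subset\Sigma$ has winding number zero about every point outside $\Sigma$. By the argument principle, $f(U)\subset\Sigma$, so $F$ is holomorphic near $\overline U$.

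The curve $F(\partial U)$ consists of the two graphs. Its winding number is $\pm1$ at points strictly between them and zero outside the closed region between them. Since this number counts preimages in $U$, the value $-1$ cannot occur. As $F$ is open, it maps $U$ bijectively onto the set of points strictly between the graphs. This set is thus connected, so the graphs meet only at the ends. Hence $F$ is a homeomorphism from $\overline U$ onto the closed region. It has no critical point in $U$ by injectivity, and none on $\partial U$ by hypothesis. □

A forward curve *leads to* a root $\xi$ if it ends on the branch $\psi_\xi$ at some $s\ge R$. Two forward curves leading to the same root can be extended on that branch to a common final point. Let $Z(x)$ be the set of roots to which some forward curve from $x$ leads, and put $\nu(x)=|Z(x)|$. Then $1\le\nu(x)\le d$, and $\nu$ does not increase along forward curves.

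### 4.2 Construction of a short path

We show that one can always either enlarge $r$ or reduce $\nu$, at a cost proportional to the logarithm of the gain.

**Lemma 7** *There is a universal $C_1\geq1$ with the following property. If $0<r(x)<1/10$, then $x$ can be joined to a point $y$ with $s(x)\le s(y)\le s(x)+3$ so that one of the following holds:*

1. *the cost is at most $C_1$, $r(y)\ge2r(x)$, and $\nu(y)\le\nu(x)$;*
2. *for some $0<h\le1/2$, the cost is at most $C_1\log(1/h)$, $r(y)\ge h\,r(x)/C_1$, and $\nu(y)\le h\,\nu(x)$.*

**Proof.** By symmetry, assume $\operatorname{Im}F(x)\le0$. Translate and rescale the $\omega$-plane so that $F(x)=0$ and $r(x)=20$. This preserves costs. Write $(s,\sigma)$ for the point $s+i\sigma s$. The triangle $0<s<502$, $0<\sigma<1$ lies in the rescaled strip, and its width before rescaling is less than $3$.

Lift the ray of slope $\sigma$ from $x$. Let $b(\sigma)$ be the first $s$ at which the lift meets a critical point, with $b(\sigma)=502$ if it meets none in the triangle. Then $b(\sigma)\ge20/\sqrt2>14$, and $b(\sigma)<502$ for only finitely many $\sigma$. The lifted rays define a branch of $F^{-1}$ on
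$$\Omega=\{(s,\sigma):0<\sigma<1,\ 0<s<b(\sigma)\}.$$
We identify points of $\Omega$ with their lifts. At such a point, $r$ is at least the distance to $\partial\Omega$.

A *gap at time $s$* is a component of $\{\sigma\in(0,1):b(\sigma)>s\}$. There are finitely many gaps, and any two are nested or disjoint.

Suppose that some gap at time $500$ is longer than $1/2$. Follow the ray through its midpoint to $s=250$. Along this ray $r\ge\max\{20-\sqrt2\,s,\ s/6\}$, which gives alternative 1. From now on, assume that there is no such gap.

*Choosing a gap.* For a gap $I$, let $s_I$ be the first time at which it is a gap. Let $Z_I$ be the union of the sets $Z(s,\sigma)$ over points of $\Omega$ with $\sigma\in I$ and $s\ge s_I$.

Disjoint gaps $I,I'$ have disjoint sets $Z_I,Z_{I'}$. Indeed, suppose $s_I\le s_{I'}$, and let $\sigma_0$ be the endpoint of $I$ facing $I'$. Then $b(\sigma_0)\le s_I$. A common root would give two forward curves from $x$ with a common final point, whose graphs enclose the ray of slope $\sigma_0$ up to time $s_I$. This contradicts Lemma 6.

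Give $I_0=(0,1)$ the deadline $500$, and give every other gap $I$ the deadline $s_I+|I|$. Call $I$ *lasting* if at its deadline it contains a gap longer than $|I|/2$. By assumption, $I_0$ is not lasting.

If $I_j$ is not lasting, consider the maximal gaps inside it of length at most $|I_j|/2$. They are disjoint, appear by its deadline, and cover it up to finitely many points. Their root sets are disjoint subsets of $Z_{I_j}$. Hence one of them, which we call $I_{j+1}$, satisfies
$$\frac{|Z_{I_{j+1}}|}{|I_{j+1}|}\le\frac{|Z_{I_j}|}{|I_j|}.$$
All deadlines encountered are at most $501$, and the process ends with a lasting gap $I_n$, $n\ge1$. Put $h=|I_n|\le1/2$ and $s_j=s_{I_j}$. Choose an interval $J_{-1}\subset I_n$ of length $h/2$ inside a gap at time $s_n+h$. Let $y$ be the point over its midpoint at time $s_n+h/2$. Then
$$\nu(y)\le|Z_{I_n}|\le h\,\nu(x).$$

*Reaching the gap.* We claim that, for $0<u\le2$, the gap containing $I_n$ at time $s_n-u$ is longer than $u/4$. Choose $j$ with $s_j\le s_n-u<s_{j+1}$. By the maximality of $I_{j+1}$, that gap is longer than $|I_j|/2$. This proves the claim if $j=0$. If $j\ge1$, it follows from
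$$u\le s_n-s_j\le|I_j|+\dots+|I_{n-1}|\le2|I_j|.$$

Choose $p\ge0$ with $1/4<2^ph\le1/2$. By the claim, there are nested intervals $I_n=J_0\subset\dots\subset J_p$ such that $|J_k|=2^kh$ and $J_k$ lies in a gap at time $s_n-2^{k+2}h$. Therefore $\Omega$ contains the rectangles
$$Q_{-1}=(s_n-8h,\ s_n+h)\times J_{-1},$$
$$Q_k=(s_n-2^{k+4}h,\ s_n-2^{k+2}h)\times J_k\qquad(0\le k\le p).$$
They lie in $6\le s\le501$, where the coordinates $(s,\sigma)$ are bi-Lipschitz with universal constants. They have bounded aspect ratios, and consecutive ones overlap in a rectangle of comparable dimensions. Thus consecutive centers can be joined at bounded cost, and so can the center of $Q_{-1}$ and $y$. Also $r(y)\ge ch$.

Finally, since $|J_p|>1/4$, the ray from $x$ to the center of $Q_p$ has bounded cost. The total is $O(p+1)=O(\log(1/h))$, which gives alternative 2. □

**Theorem 8** *Every $(f,x_1)\in\mathcal P(d,\kappa)$ admits a path with*
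$$\mathcal L\le C(\log\kappa+\log d).$$
*For some $(f,x_1)\in\mathcal P(d,\kappa)$, every path has $\mathcal L\ge c(\log\kappa+\log d)$.*

**Proof.** When $r(x)<1/10$, make the move given by Lemma 7. When $r(x)\ge1/10$, move horizontally to the right by $1/20$. The latter move costs at most $1$, at worst halves $r$, and does not increase $\nu$. Define
$$\Phi(x)=A\log\nu(x)-B\log r(x)-E\,s(x).$$
Choose $B$ large in terms of $C_1$, and then $A$ and $E$ large in terms of $B$ and $C_1$. Each of the three kinds of move then decreases $\Phi$ by at least its cost plus $1$.

Follow the real tail from $x_1$ to $\omega=-R$. There $r\ge1$, so $\Phi\le A\log d+ER$. As long as $s\le R+3$, we have $\Phi\ge-B\log\pi-E(R+3)$. The moves therefore reach $s\ge R$ at total cost $O(\log d+R)$. A horizontal tail completes the path.

For the lower bound, the quadratic in (5) gives $c\log\kappa$. To obtain $c\log d$, take
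$$f(x)=1+\frac{x^d-dx}{3d},\qquad x_1=0.$$
The critical points are the $(d-1)$st roots of unity, and the critical values have distance between $1/6$ and $1/3$ from $1$. By (2), the pair belongs to $\mathcal P(d,\kappa)$. Since $|f-1|\le1/2$ on the closed unit disc, every lift must leave that disc. By (3),
$$\mathcal L\ge\left(1-\frac1{\sqrt2}\right)\int_0^1\frac{du}{1-u+\pi/(d-1)}\ge c\log d.$$
Use whichever example gives the larger bound. □

## 5 Tracking along a random path

The path in Theorem 8 depends on the Riemann surface of $f^{-1}$, and the proof does not provide an efficient way to find it. The following procedure uses only $d$ and $\kappa$. Like the Lévy–Ciesielski construction of Brownian motion, it adds independent hat functions at dyadic scales. Let $\varphi(u)=\max\{0,1-|u|\}$.

**Procedure 1** `RandomPath`

**Input:** Bounds $d$ and $\kappa$.

**Output:** A path $\Gamma$ from $1$ to $0$.

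1. Set $R:=\log(100\kappa)$, $m:=\lceil\log_2(dR)\rceil$, and $w_j:=2m\cdot2^{-j}$.
2. For integers $0\le j\le m$ and $|k|\le R/w_j+1$, draw independent $X_{j,k}$ with density proportional to $e^{-|x|}$ on $[-j-2,\ j+2]$.
3. Set $\theta(s):=\frac16\sum_{j,k}2^{-j}X_{j,k}\,\varphi(s/w_j-k)$.
4. If $\sup|\theta'|>1$, return to Line 2.
5. Return $\Gamma:s\mapsto t(s+i\theta(s))$, $s\in\mathbb R$.

**Theorem 9** *For every $(f,x_1)\in\mathcal P(d,\kappa)$, the output of* `RandomPath` *satisfies*
$$\mathbb E\,\mathcal L(\Gamma)\le C(\log\kappa+\log^3d).$$

**Proof.** Consider a single draw, and let $G$ be the event $\sup|\theta'|\le1$. The hats of each level sum to at most $1$, so we always have $|\theta|\le\frac16\sum_{j\geq0}(j+2)2^{-j}=1$.

The function $\theta$ is linear between consecutive multiples of $w_m$ and vanishes outside at most $4^m$ such intervals. On each of them, $12m|\theta'|$ is bounded by a sum of at most $2(m+1)$ of the variables $|X_{j,k}|$. Since $\mathbb Ee^{|X_{j,k}|/2}\le2$,
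$$\Pr(G^c)\le4^m\cdot4^{m+1}e^{-6m}<\tfrac12.$$

For $|s|\le R$, some hat of level $0$ is at least $1/2$ at $s$, so the density of $\theta(s)$ is bounded by a universal constant. In particular, the lift $x(s)$ almost surely avoids all critical points and leads to a root. It suffices to bound
$$\mathbb E\left[\mathbf 1_G\int_{-R}^R\frac{ds}{r(x(s))}\right]. \tag{6}$$

*Few variables affect the root.* Call $X_{j,k}$ *extreme* if $|X_{j,k}|>j+1$. Call it *pivotal* if it is not extreme and at least one of the replacements $X_{j,k}\pm1$ gives a lift that meets a critical point or leads to a different root. These definitions do not involve $G$.

Fix a level $j$ and a parity of $k$, and condition on all other variables. The remaining hats have supports with disjoint interiors. Suppose that two values of the remaining vector lead to the same root $\xi$. Any vector that lies coordinatewise between them has its graph between their graphs, so it also leads to $\xi$ by Lemma 6. The set of vectors leading to $\xi$ is therefore a product of intervals $\prod_kI_k$.

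On this set, if $X_{j,k}$ is pivotal, then $X_{j,k}-1$ lies to the left of $I_k$ or $X_{j,k}+1$ lies to its right. A unit shift within the support changes the density by a factor of at most $e$. Hence the pivotal values in $I_k$ have probability at most $e\Pr(X_{j,k}\notin I_k)$. If $N$ counts the pivotal variables of this level and parity, independence gives
$$\mathbb E\left[(1+1/e)^N\,\mathbf 1\{\text{the lift leads to }\xi\}\right]\le\prod_k\big(\Pr(X_{j,k}\in I_k)+\Pr(X_{j,k}\notin I_k)\big)=1.$$
Summing over the roots and applying Jensen's inequality yields $\mathbb EN\le\log d/\log(1+1/e)$.

A variable of level $j$ is extreme with probability at most $e^{-j}$. Thus the number $N_j$ of pivotal or extreme variables of level $j$ satisfies
$$\mathbb EN_j\le7\log d+(2R/w_j+3)e^{-j}. \tag{7}$$

*Small radii require such variables.* Put $\delta_j=2^{-j}/48$. Assume $G$, let $|s|\le R$, and choose $k$ with $|s-kw_j|\le w_j/2$. Suppose that $X_{j,k}$ is neither pivotal nor extreme. Its hat is at least $1/4$ on $[s-\delta_j,s+\delta_j]$, so the replacements $X_{j,k}\pm1$ move the graph there by at least $2\delta_j$ in each direction. Since $|\theta'|\le1$, the disc of radius $\delta_j$ about $s+i\theta(s)$ lies between the two new graphs. Both lead to the same root, so Lemma 6 gives $r(x(s))\ge\delta_j$.

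Consequently, on $G$, the set of $s\in[-R,R]$ with $r(x(s))<\delta_j$ has measure at most $w_jN_j$. By (7), the part of (6) where $r\ge\delta_m$ is at most
$$\frac{2R}{\delta_0}+\sum_{j=0}^{m-1}\frac{w_j\,\mathbb EN_j}{\delta_{j+1}}=96R+192m\sum_{j=0}^{m-1}\mathbb EN_j=O(R+m^2\log d).$$
Here we used the convergence of $\sum_j(2/e)^j$.

Where $r<\delta_m$, the radius $r$ is at least the distance from $s+i\theta(s)$ to the critical values of $F$, of which there are fewer than $d$. Since $\theta(s)$ has bounded density, integration over the discs of radius $\delta_m$ about these values bounds the remaining part of (6) by $O(d\,\delta_m)=O(1)$.

Finally, $m=O(\log d+\log R)$, so $m^2\log d=O(\log^3d+R)$. □

By Lemma 2, each tracker of [4], run along this path, takes $O(\log\kappa+\log^3d)$ steps on average. We do not know whether a random path independent of $f$ can attain the bound of Theorem 8.

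## 6 An example in two variables

The upper bounds of Theorems 8 and 9 do not extend to systems. For large $d$, let $p$ be the monic polynomial whose zeros are the points of $h\mathbb Z[i]$ in the annulus $1/3\le|x|\le2/3$. Take $h=C/\sqrt d$ with $C$ large enough that $\deg p\le d-1$. Consider
$$f(x,y)=\big(x,\ y\,p(x)\big)$$
with start point $(1,0)$. Its only root is $(0,0)$.

At both points, $\|Df^{-1}\cdot f(1,0)\|=1$ and $|p^{(k)}/(k!\,p)|\le(3d)^k$ for all $k\ge1$. Hence $\gamma\le3d$ there, and the analogue of Definition 1 holds with $\kappa=3d$.

On the other hand, $Df$ is singular wherever $p(x)=0$. By (3), $\gamma\ge c\sqrt d$ throughout the region $0.4\le|x|\le0.6$. Every curve from $(1,0)$ to $(0,0)$ crosses this region. Thus every solution path obtained by changing the constant terms, including paths that change both of them, has $\mathcal L\ge c\sqrt d$.
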